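# How far the projection from geometric duality to ordinary duality can be reversed

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Peterson showed that the ordinary dual of a posynomial program is a projection of its geometric dual. We study the reverse passage, for posynomial programs in logarithmic form whose ordinary dual feasible set has an interior point. The ordinary dual determines a polyhedron whose extension complexity is a lower bound on the number of terms in every program having that dual. If the exponent matrix avoids a certain algebraic hypersurface and the ordinary dual objective is not affine, the program is the unique smallest one having that dual, up to equivalence. The restriction on the exponents cannot be removed: for each $r$, one ordinary dual comes from $1\cdot3\cdots(2r-1)$ inequivalent smallest programs, each with $4r+1$ terms, one constraint and integer exponents.

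**Keywords:** Geometric programming, Lagrangian duality, projection, identifiability, extension complexity.

## 1. Introduction

The geometric dual of a posynomial program is due to Duffin, Peterson and Zener [8], and the ordinary dual used here is that of Falk [9]. Peterson [15] proved that the second is obtained from the first by suboptimization. He argued that the first is therefore the better tool for post-optimality analysis, since it displays the sensitivity to more parameters. Later comparisons of dual problems, such as that of Boţ, Grad and Wanka [6], concern duals constructed from a given primal problem.

We ask which programs can produce a given ordinary dual. We consider only posynomial programs whose ordinary dual feasible set has an interior point. Proposition II bounds their size from below, with no assumption on the exponents. Propositions III and IV show that, for generic exponents and a nonaffine ordinary dual objective, the smallest program is unique up to equivalence. In that case even a function of one multiplier determines the whole geometric dual. Proposition V shows that, for special exponents, the number of smallest programs with $n$ terms can reach $n^{(1/4-o(1))n}$.

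I know of no earlier result on this question. The uniqueness statement is modeled on Kalman's theorem on minimal realizations [13]. Related inverse problems are the recovery of a covering from its branch curve [14] and of a transport cost from optimal values [11].

The proofs rest on a tensor resembling the Dehn invariant and the entropy tensor of Cathelineau [7]. Its invariance follows from a lemma of Ax [2] and Rosenlicht [17]. We also use extension complexity [18], the fooling-set method [10], a multiplicity estimate of Binyamini [4], and standard semialgebraic geometry [3,5].

## 2. The primal problem and its two duals

A *program* $P$ consists of a partition of the terms $1,\dots,n$ into nonempty blocks $[0],\dots,[p]$ with $p\ge1$, positive coefficients $c_j$, and a subspace $X\subseteq\mathbb R^n$. The subspace is the column space of an $n\times m$ exponent matrix $M$ of rank $m$. The degree of difficulty is $n-m-1$. Put $Y=X^\perp$, $\lambda_0=1$, and
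$$g_i(x)=\log\sum_{j\in[i]}c_je^{x_j},\qquad L(x;\lambda)=\sum_{i=0}^p\lambda_ig_i(x).$$

**PROBLEM A.** Minimize $g_0(x)$ over $x\in X$, subject to $g_i(x)\le0$ for $1\le i\le p$.

**PROBLEM B$_o$.** Maximize $H_o(\lambda)=\inf_{x\in X}L(x;\lambda)$ over the set $T_o$ of all $\lambda\in\mathbb R^p_{\ge0}$ at which it is finite.

**PROBLEM B.** Minimize $H(y,\lambda)=\sum_i\sum_{j\in[i]}y_j\log\big(y_j/(c_j\lambda_i)\big)$ over
$$T=\{(y,\lambda)\mid y\ge0,\ y\in Y,\ y\text{ has block sums }(1,\lambda)\}.$$

Peterson's theorem [15, Proposition I] says here that $T_o$ is the projection of $T$, and that $-H_o(\lambda)=\min_yH(y,\lambda)$ on $T_o$.

**We assume throughout that $U=\operatorname{int}T_o$ is nonempty.** A program *lies over* $B_o$ if $B_o$ is its ordinary dual. Primes denote the data of a second program.

**DEFINITION.** Programs $P$ and $P'$ are *equivalent* if, after a block-preserving renumbering of terms, $X'=X$ and $\log c'-\log c\in X$.

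Equivalent programs differ only by an affine change of the logarithmic variables. They have the same geometric dual, up to the renumbering.

Call $P$ *reduced* if $Y$ contains a strictly positive vector. Deleting the terms $j$ for which $y_j$ vanishes throughout $T$ gives a reduced program. By Peterson's theorem this preserves $B_o$, and it increases none of $n$, $m$, $n-m$.

The gradient of $L$ is the *weight vector*
$$w_j(x,\lambda)=\lambda_ic_je^{x_j-g_i(x)},\qquad j\in[i].$$

**Lemma A.** *Let $P$ and $P'$ be reduced.*

(a) *A point $\lambda$ lies in $U$ if and only if some $y>0$ in $Y$ has block sums $(1,\lambda)$.*

(b) *For $\lambda\in U$, the function $L(\cdot\,;\lambda)$ has exactly one minimizer on each coset of $X$. It is characterized by $w\in Y$, and it depends analytically on $\lambda$ and the coset.*

(c) *If $H_o=H_o'$ on a nonempty open subset of $U\cap U'$, then $P$ and $P'$ have the same ordinary dual.*

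*Proof.* The block-sum map sends $Y\cap\mathbb R^n_{\ge0}$ onto a cone whose section at $\lambda_0=1$ is $T_o$. Linear maps preserve relative interiors [16, Theorem 6.6], which gives (a).

Since $U\neq\emptyset$, the block-sum map sends $Y$ onto $\mathbb R^{p+1}$. Hence $X$ contains no nonzero vector that is constant on each block, and the Hessian of $L$ is positive definite on $X$. For any $y>0$ with block sums $(1,\lambda)$,
$$L(x;\lambda)-\langle y,x\rangle\ \ge\ \sum_i\sum_{j\in[i]}y_j\Big(\max_{l\in[i]}x_l-x_j\Big)+\text{constant}.\tag{1}$$
The left side is unchanged when a block-constant vector is added to $x$, and (1) shows that it is coercive modulo such vectors. It therefore attains its minimum on every affine subspace. Taking $y\in Y$ and using the implicit function theorem gives (b).

In (c), analyticity gives $H_o=H_o'$ on the convex set $U\cap U'$. Let $x(\lambda)$ be the minimizer on $X$, and put $G_i(\lambda)=g_i(x(\lambda))$. Then
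$$G_i=\partial H_o/\partial\lambda_i\quad(i\ge1),\qquad G_0=H_o-\sum_{i\ge1}\lambda_iG_i.\tag{2}$$
Suppose that points of $U\cap U'$ converge to some $\lambda^*\in U'$. By (2), the $G_i$ stay bounded, so $x(\lambda)$ is bounded above. Since $x(\lambda)$ is orthogonal to a fixed positive vector, it is bounded. A limit point has positive weights in $Y$, so $\lambda^*\in U$ by (a).

Connectedness now gives $U'\subseteq U$, and symmetry gives $U'=U$. A closed concave function is determined by its values on the interior of its domain, so (c) follows. q.e.d.

We keep the notation $x(\lambda)$ and $G_i$, and put
$$y_j(\lambda)=\lambda_ic_je^{x_j(\lambda)-G_i(\lambda)},\qquad j\in[i].\tag{3}$$
This vector solves Peterson's suboptimization. Its entries are the sensitivities $\partial H_o/\partial\log c_j$ that the projection deletes.

## 3. The key invariant

Let $\mathcal O$ be the ring of real analytic functions on $U$, and $F$ its field of fractions. Let $\overline{\mathcal O}=\mathcal O/\mathbb R$ be the space of functions modulo additive constants.

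Let $\Omega$ be the space of Kähler differentials of $F$ over $\mathbb R$. Its operator $d$ obeys only $\mathbb R$-linearity and the product rule, so the form
$$\omega(\xi)=e^{-\xi}d(e^\xi)-d\xi$$
need not vanish. The map $\omega:\overline{\mathcal O}\to\Omega$ is $\mathbb Q$-linear. Transcendence degrees are taken over $\mathbb R$.

The following lemma is known [2,17]; compare [12, Proposition 2.13].

**Lemma B.** *Let $\xi_1,\dots,\xi_e\in\mathcal O$ be $\mathbb Q$-independent in $\overline{\mathcal O}$. Then the forms $\omega(\xi_k)$ are $F$-independent, and*
$$\operatorname{trdeg}\mathbb R(\lambda,\xi,e^\xi)\ge e+p.$$

*Proof.* Each $\partial=\partial/\partial\lambda_i$ acts on $\Omega$ by $\partial(f\,dh)=(\partial f)\,dh+f\,d(\partial h)$. This action annihilates every $\omega(\xi)$. Hence a shortest relation $\sum f_k\omega(\xi_k)=0$, scaled so that one coefficient is $1$, has constant coefficients.

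Write $f_k=\sum_ln_{kl}\beta_l$, with integers $n_{kl}$ and $\mathbb Q$-independent reals $\beta_l$. With $v_l=\exp\sum_kn_{kl}\xi_k$, the relation reads
$$\sum_l\beta_l\,dv_l/v_l=d\Big(\sum_kf_k\xi_k\Big).$$
By [17, Proposition 4], an equation of this form with $\mathbb Q$-independent $\beta_l$ forces each $v_l$ to be algebraic over $\mathbb R$, hence constant. This contradicts the independence of the $\xi_k$.

Finally, each $\omega(\xi_k)$ pairs to zero with each $\partial/\partial\lambda_i$. Adjoining $d\lambda_1,\dots,d\lambda_p$ therefore gives $e+p$ independent differentials of the field in question. q.e.d.

**PROPOSITION I.** *The tensor*
$$\tau=\sum_{j=1}^ny_j\otimes x_j\ \in\ \mathcal O\otimes_{\mathbb Q}\overline{\mathcal O}$$
*is the same for all reduced programs lying over $B_o$.*

*Proof.* By Lemma B, the map $f\otimes\xi\mapsto f\omega(\xi)$ is injective. It suffices to show that the image of $\tau$ depends only on $H_o$.

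Write $x(\lambda)=Mt(\lambda)$. Since $M^{\mathsf T}y=0$, we have $\sum_jy_j\,dx_j=0$. Also $\sum_{j\in[i]}c_je^{x_j}=e^{G_i}$. Hence (3) gives
$$\sum_jy_j\,\omega(x_j)=\sum_i\lambda_ie^{-G_i}d(e^{G_i}).$$
By (2), the right side depends only on $H_o$. q.e.d.

## 4. The fundamental lower bound

Fix an expression $\tau=\sum_{k=1}^\rho\eta_k\otimes\xi_k$ in which the $\eta_k$ are $\mathbb Q$-independent in $\mathcal O$ and the $\xi_k$ are $\mathbb Q$-independent in $\overline{\mathcal O}$. We allow $\rho=0$. Fix $\lambda^0\in U$, and choose representatives with $\xi(\lambda^0)=0$. Let $V\subseteq\mathbb R^\rho$ be the span of the vectors $\xi(\lambda)$. These choices refer only to $B_o$.

**DEFINITION.** A *frame* for a reduced program over $B_o$ is a pair of rational matrices $R,S$, with $S$ of full column rank, such that for some vector $\zeta$ of analytic functions,
$$x(\lambda)=x(\lambda^0)+R\xi(\lambda)+S\zeta(\lambda),\qquad R^{\mathsf T}y(\lambda)=\eta(\lambda),\qquad S^{\mathsf T}y(\lambda)=0.\tag{4}$$

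Frames always exist. Applying to $\tau$ the $\mathbb Q$-linear functionals dual to the $\eta_k$ shows that the $\xi_k$ lie in the rational span of the $x_j$ in $\overline{\mathcal O}$. Extend them to a basis $(\xi,\zeta)$ of that span, with $\zeta(\lambda^0)=0$. This gives the first equation, and comparing coefficients in $\tau$ gives the other two.

In any frame, $[R\ S]$ has full column rank. Indeed, a rational relation $Rq+Sq'=0$ gives $\langle q,\eta\rangle=0$, so $q=0$ and then $q'=0$.

To a frame we attach the polyhedron
$$\Pi=\{(R^{\mathsf T}y,\lambda)\mid y\ge0,\ S^{\mathsf T}y=0,\ R^{\mathsf T}y\perp V,\ y\text{ has block sums }(1,\lambda)\}.\tag{5}$$
Its *extension complexity* $\operatorname{xc}(\Pi)$ is the least $k$ such that $\Pi$ is an affine image of an affine section of $\mathbb R^k_{\ge0}$.

**PROPOSITION II.** *The polyhedron $\Pi$ is the same for all reduced programs over $B_o$ and all their frames. Consequently, every program over $B_o$ has at least $\operatorname{xc}(\Pi)$ terms.*

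*Proof.* The second assertion follows from the first by reduction and (5). We prove the first in four steps.

*Step 1.* Put $X^\sharp=RV+\operatorname{im}S$. By (4), this subspace contains every $x(\lambda)-x(\lambda^0)$. It is orthogonal to every $y(\lambda)$, because $S^{\mathsf T}y(\lambda)=0$ and
$$\langle y(\lambda),R\xi(\mu)\rangle=\langle y(\lambda),x(\mu)-x(\lambda^0)\rangle=0.$$
Let $P^\sharp$ be the program with subspace $X^\sharp$ and coefficients $c_je^{x_j(\lambda^0)}$. It is reduced, and its Lagrangian is stationary on $X^\sharp$ at $x(\lambda)-x(\lambda^0)$. By Lemma A(c), it lies over $B_o$.

The polyhedron $\Pi$ is the image of its geometric dual feasible set $T^\sharp$. The points of $T^\sharp$ with $y>0$ are dense in $T^\sharp$, and they have $\lambda\in U$ by Lemma A(a).

*Step 2.* For $(\gamma,\lambda)\in\mathbb R^\rho\times U$, minimize $L(\cdot\,;\lambda)$ over $x(\lambda^0)+R\gamma+\operatorname{im}S$. Lemma A(b) applies because $y(\lambda)$ is positive and orthogonal to $\operatorname{im}S$. Let $\hat y(\gamma,\lambda)$ be the weight vector at the minimizer, and put $\hat\eta=R^{\mathsf T}\hat y$.

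The map $\hat\eta$ is analytic. Since $R$ and $S$ are rational, it is also semialgebraic in the coordinates $(e^\gamma,\lambda)$. By (4),
$$\hat\eta(\xi(\lambda),\lambda)=\eta(\lambda).\tag{6}$$

Let $Z=\{(\gamma,\lambda)\mid\hat\eta(\gamma,\lambda)\perp V\}$. A point lies in $Z$ exactly when its minimizer also minimizes $L$ over its coset of $X^\sharp$. By Lemma A(b) and the injectivity of $[R\ S]$, the set $Z$ is the graph of an analytic map from $V^\perp\times U$ to $V$. Thus $Z$ is a connected analytic manifold of dimension $\rho-\dim V+p$. It contains every point $(\xi(\lambda),\lambda)$.

*Step 3.* Construct $\hat y'$, $\hat\eta'$ and $\Pi'$ from a second program and frame. The subset of $Z$ on which $\hat\eta=\hat\eta'$ is semialgebraic in $(e^\gamma,\lambda)$. By (6), it contains every $(\xi(\lambda),\lambda)$. Since $\xi$ takes its values in $V$, Lemma B gives
$$\operatorname{trdeg}\mathbb R(\lambda,e^\xi)\ge\rho+p-\dim V=\dim Z.$$
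A semialgebraic set has the same dimension as its Zariski closure [5, Section 2.8]. The subset therefore has interior in $Z$, and by analyticity it is all of $Z$.

It follows that $\hat y'$ satisfies the constraints defining $\Pi'$ at every point of $Z$. Hence $(\hat\eta(\gamma,\lambda),\lambda)\in\Pi'$ for all $(\gamma,\lambda)\in Z$.

*Step 4.* Let $(y,\lambda)\in T^\sharp$ with $y>0$. By (1), the function $L(x;\lambda)-\langle y,x\rangle$ attains its minimum on $x(\lambda^0)+\operatorname{im}[R\ S]$, say at $x(\lambda^0)+R\gamma+Sz$. The weights there satisfy $S^{\mathsf T}w=0$ and $R^{\mathsf T}w=R^{\mathsf T}y$.

Thus $\hat\eta(\gamma,\lambda)=R^{\mathsf T}y$ and $(\gamma,\lambda)\in Z$. Step 3 gives $(R^{\mathsf T}y,\lambda)\in\Pi'$. Taking closures yields $\Pi\subseteq\Pi'$, and the reverse inclusion holds by symmetry. q.e.d.

For rational exponents, $\tau=0$ and $\Pi$ is just $T_o$. For irrational exponents, $\Pi$ can have arbitrarily large dimension even when $T_o$ is an interval, as Section 7 shows.

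## 5. Recovery of the geometric dual

**DEFINITION.** The exponent matrix is *totally irrational* if $X$ meets every rational subspace of dimension $n-m$ only in $0$.

Equivalently, $\det(QM)\ne0$ for every rational $m\times n$ matrix $Q$ of rank $m$. Each such determinant is a nonzero polynomial with rational coefficients, of degree at most one in each entry of $M$. Hence almost every real matrix qualifies. So does every matrix whose entries are signed square roots of distinct primes.

If all maximal minors of $M$ are nonzero, as they are in this case, then $P$ is reduced. The reason is that a nonzero $y\ge0$ in $Y$ then has more than $m$ positive entries, and can be perturbed within $Y$ to a positive vector.

We also require that $H_o$ not be affine on $U$. By (2) and Lemma A(b), this excludes only the case in which all the $g_i$ have a common minimizer on $X$.

Let $Y_1$ be the set of $y\in Y$ whose sum over block $[0]$ is $1$.

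**Lemma C.** *Suppose $M$ is totally irrational and $H_o$ is not affine. Then:*

(a) *the functions $x_1,\dots,x_n$ are $\mathbb Q$-independent in $\overline{\mathcal O}$;*

(b) *the vectors $x(\lambda)-x(\lambda^0)$ span $X$;*

(c) *the vectors $y(\lambda)$ are Zariski dense in $Y_1$.*

*Proof.* Let $W$ be the space of $q\in\mathbb Q^n$ for which $\langle q,x(\lambda)\rangle$ is constant, and let $k=\dim W$. The vectors in (b) lie in $X\cap W^\perp$. By total irrationality, this space has dimension $\max(m-k,0)$. Since $H_o$ is not affine, $x(\lambda)$ is not constant, so $k<m$.

By (3), the field $\mathbb R(\lambda,e^x)$ is contained in $\mathbb R(y,e^{G_0},\dots,e^{G_p})$. Lemma B therefore gives
$$\begin{aligned}n-k+p&\le\operatorname{trdeg}\mathbb R(x,y,e^{G_0},\dots,e^{G_p})\\&\le(m-k)+(n-m-1)+(p+1)=n-k+p.\end{aligned}$$
All three contributions must be maximal. Thus $\operatorname{trdeg}\mathbb R(x)=m-k$, assertion (c) holds, and the $e^{G_i}$ are algebraically independent over $\mathbb R(y)$.

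Let $q\in W$ be an integer vector with block sums $b_i$. By (3), the product $\prod_jy_j^{q_j}\prod_i(e^{G_i}/\lambda_i)^{b_i}$ is constant. Algebraic independence forces every $b_i$ to vanish. By (c) and homogeneity, $\prod_jy_j^{q_j}$ is then a constant rational function on $Y$.

Since $n-m\ge p+1\ge2$, no nonzero vector of $X$ is supported on two coordinates. The coordinate functions on $Y$ are therefore nonzero and pairwise nonproportional. Unique factorization gives $q=0$. Hence $k=0$, which proves (a) and (b). q.e.d.

**PROPOSITION III.** *Suppose $M$ is totally irrational and $H_o$ is not affine. Then every program $P'$ over the same ordinary dual satisfies*
$$m'\ge m\qquad\text{and}\qquad n'-m'-1\ge n-m-1.$$
*If $n'\le n$, then $P'$ is equivalent to $P$.*

*Proof.* It suffices to treat reduced $P'$, since the inequalities then show that a nonreduced $P'$ has more than $n$ terms.

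The space $X$ contains no nonzero rational vector, so Lemma C(c) makes the $y_j$ independent over $\mathbb Q$. Both families on the left of
$$\sum_jy_j\otimes x_j=\sum_ly'_l\otimes x'_l$$
are therefore independent. It follows that each $y_j$ is a rational combination of the $y'_l$, and that each $x_j$ is a rational combination of the $x'_l$ in $\overline{\mathcal O}$.

By Lemma C, the real spans of the $x_j$ and the $y_j$ have dimensions $m$ and $n-m$. Those of the $x'_l$ and the $y'_l$ have dimensions at most $m'$ and $n'-m'$. This proves the inequalities.

Now let $n'\le n$, so that $n'=n$ and $m'=m$. There is an invertible rational matrix $Q$ such that $x'=Qx$ modulo constants and $y=Q^{\mathsf T}y'$. The vectors $y$ and $y'$ have equal block sums, and the $y'_l$ are $\mathbb Q$-independent. Hence $Q$ sends the indicator vector of each block of $P$ to that of the corresponding block of $P'$. By (3),
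$$\log y'=Q\log y\quad\text{modulo constants}.$$

For each row $q$ of $Q$, the corresponding entry of $y'$ is thus both a linear form $\ell(y)$ and a monomial $\kappa\prod_jy_j^{q_j}$ of total degree $1$. Choose a positive integer $N$ with $Nq$ integral. By Lemma C(c) and homogeneity,
$$\ell(y)^N=\kappa^N\prod_jy_j^{Nq_j}$$
as rational functions on $Y$. Unique factorization forces $q$ to be a coordinate unit vector. So $Q$ is a block-preserving permutation matrix.

After renumbering, $y'=y$ and $x'-x$ is constant. Lemma C(b) gives $X\subseteq X'$, and the dimensions are equal. Finally, (3) gives $\log c'-\log c=x-x'\in X$. q.e.d.

## 6. Integer exponents

Although $\tau$ vanishes for integer exponents, its consequences extend to most integer matrices. This is because equality of ordinary duals is an algebraic condition on the data.

Let $E$ be the matrix whose columns are the block indicators. A *datum* is a pair $(M,y^0)$ such that $\hat M=[M\ E]$ has full column rank, $y^0>0$, $M^{\mathsf T}y^0=0$, and $y^0$ has block sums $(1,\lambda^0)$. It defines a reduced program by $c_j=y^0_j/\lambda^0_i$ for $j\in[i]$. That program has $\lambda^0\in U$, $x(\lambda^0)=0$ and $G_i(\lambda^0)=0$.

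Every reduced program can be brought to this form at any chosen $\lambda^0\in U$. First translate $x(\lambda^0)$ to $0$, which is an equivalence. Then divide the coefficients in block $[i]$ by $e^{G_i(\lambda^0)}$. By (2), the second operation is the same for all programs over $B_o$, and it subtracts an affine function from $H_o$.

**Lemma D.** *Fix the dimensions and blocks of two data, each with at most $n$ terms. There is a polynomial in their entries, of degree $\exp(O(n\log n))$, with the following property. Two such data with the same $\lambda^0$ define the same ordinary dual if and only if the polynomial vanishes.*

*Proof.* By (3), $\log y-\log c=Mt+Es$, where $s_i=\log\lambda_i-G_i$. Also $\hat M^{\mathsf T}y=(0,1,\lambda)$. Put $D=\operatorname{diag}(y)$ and $K=\hat M^{\mathsf T}D\hat M$. Let $\mathbf e_i$ be the unit vector that selects the column of block $[i]$. Differentiation gives, for $1\le i,k\le p$,
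$$\frac{\partial y}{\partial\lambda_k}=D\hat MK^{-1}\mathbf e_k,\qquad\frac{\partial^2H_o}{\partial\lambda_i\,\partial\lambda_k}=\frac{\delta_{ik}}{\lambda_i}-\mathbf e_i^{\mathsf T}K^{-1}\mathbf e_k.\tag{7}$$
The values and gradients of $H_o$ and $H_o'$ agree at $\lambda^0$. By Lemma A(c), the ordinary duals therefore agree exactly when all the polynomials
$$J_{ik}=\det K\,\det K'\,\big(\mathbf e_i^{\mathsf T}K^{-1}\mathbf e_k-\mathbf e_i'^{\mathsf T}K'^{-1}\mathbf e_k'\big)$$
vanish along $(y(\lambda),y'(\lambda))$ near $\lambda^0$.

Let $\lambda$ move from $\lambda^0$ in a direction $\mu\ne0$. After denominators are cleared in (7), the pair $(y,y')$ follows a trajectory of a polynomial vector field $v_\mu$. This field is linear in $\mu$, and it is nonzero at $(y^0,y'^0)$ because the block sums move. Both $v_\mu$ and $J_{ik}$ have degree $O(n)$ in $(y,y',M,M')$.

We use the following estimate [4, Theorem 2]. Take a polynomial vector field of degree $\delta$ on $\mathbb C^\nu$, and its trajectory through a nonsingular point. A polynomial of degree $d$ either vanishes identically on that trajectory, or vanishes at the point to order at most $2^{\nu+1}(d+(\nu-1)\delta)^\nu$.

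Here $\nu\le2n$, so the bound is some $h_0=\exp(O(n\log n))$. The ordinary duals agree exactly when $(v_\mu^hJ_{ik})(y^0,y'^0)=0$ for all $h\le h_0$ and all $i,k,\mu$. Expand these expressions in $\mu$, and take the sum of the squares of their coefficients. q.e.d.

**PROPOSITION IV.** *Fix $n$, $m$ and the blocks. There is a nonzero polynomial $\Delta(M)$, of degree at most $\exp(n^{O(1)})$, with the following property. If $\Delta(M)\ne0$ and $H_o$ is not affine, then every program with at most $n$ terms over the same ordinary dual is equivalent to $P$.*

*Proof.* Let $\mathcal E$ be the set of matrices $M$ for which there are data $(M,y^0)$ and $(M',y'^0)$ satisfying three conditions:

- They have $n'\le n$, the same $\lambda^0$ and the same ordinary dual.
- The Hessian (7) is nonzero at $\lambda^0$.
- No block-preserving renumbering identifies $(X,y^0)$ with $(X',y'^0)$.

The last condition says that the two programs are inequivalent. By Lemma D, the set $\mathcal E$ has an existential description in $O(n^2)$ real variables. The number and degrees of the polynomials used are at most $\exp(O(n\log n))$.

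Eliminating one block of $k$ quantified variables from a formula with $s$ polynomials of degree $d$ and $l$ free variables produces $(sd)^{O(kl)}$ polynomials of degree $d^{O(k)}$ [3, Chapter 14]. Hence $\mathcal E$ is described by sign conditions on polynomials whose number and degrees are at most $\exp(n^{O(1)})$.

By Proposition III, $\mathcal E$ contains no totally irrational matrix, so it has empty interior. Each of its points is therefore a zero of one of the nonzero describing polynomials. Let $\Delta$ be the product of those polynomials and all maximal minors of $M$.

If $\Delta(M)\ne0$, then $P$ is reduced. An inequivalent program with at most $n$ terms over $B_o$ remains inequivalent after reduction. Normalizing both programs at a point where the Hessian of $H_o$ is nonzero would then put $M$ in $\mathcal E$, a contradiction. q.e.d.

By the Schwartz–Zippel lemma, $\Delta$ vanishes on a fraction at most $\exp(n^{O(1)})/N$ of the integer matrices with entries in $[-N,N]$. Random exponents with polynomially many bits therefore satisfy $\Delta(M)\ne0$ with high probability.

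## 7. The limiting example

**PROPOSITION V.** *For every $r\ge1$ there are $1\cdot3\cdots(2r-1)$ programs with integer exponents, $r$ variables, one constraint and $4r+1$ terms, such that:*

(I) *they all have the same nonaffine ordinary dual objective;*

(II) *their sensitivity maps $y(\lambda)$ are pairwise different, even after renumbering, so the programs are pairwise inequivalent;*

(III) *no program with fewer terms has that ordinary dual, whatever its real exponents and number of variables.*

The construction regroups the factors of a product, much as in the mutations of Laurent polynomials [1]. The substance of the proposition is (III).

*Proof.* Put $N=2r$. Let $\alpha$ range over a small open box around $(2,-2,\dots,2,-2)\in\mathbb R^N$. We choose the box so that the following hold.

- The number $\lambda^0=1+\frac12\sum_i\alpha_i$ is positive.
- The sums $1+\alpha_1+\dots+\alpha_k$ are positive for $0\le k\le N$.
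- For each $i$, the solution $\theta_i$ of $1+\alpha_i\theta_i+\alpha_{i+1}+\dots+\alpha_N=0$ lies in $(0,1)$.

At the center of the box, $\lambda^0=1$, the sums are $1$ or $3$, and every $\theta_i$ is $\frac12$.

*The programs.* For each partition $\mathcal P$ of $\{1,\dots,N\}$ into pairs, take a variable $t$ and variables $s_{ik}$, $\{i,k\}\in\mathcal P$, with $\sum s_{ik}=0$. Put
$$g_0=\log\Big(\frac{e^{t/r}}r\sum_{\{i,k\}\in\mathcal P}e^{s_{ik}}(1+e^{\alpha_it})(1+e^{\alpha_kt})\Big),\qquad g_1=-\frac tr.$$
Multiplying out gives $4r+1$ terms in all. There are $1\cdot3\cdots(2r-1)$ pairings. By the arithmetic-geometric mean inequality, each of them gives
$$H_o(\lambda)=\frac1r\inf_t\Big[(1-\lambda)t+\sum_{i=1}^N\log(1+e^{\alpha_it})\Big].$$
Write $u_i=e^{\alpha_it}/(1+e^{\alpha_it})$. The minimizing $t$ satisfies $\lambda=1+\sum\alpha_iu_i$. It increases strictly with $\lambda$ and vanishes at $\lambda^0$. Since $dH_o/d\lambda=-t/r$, this proves (I).

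*Their sensitivities.* The constraint term has weight $\lambda$. The pair $\{i,k\}$ contributes the four weights
$$\frac{u_iu_k}r,\qquad\frac{u_i(1-u_k)}r,\qquad\frac{(1-u_i)u_k}r,\qquad\frac{(1-u_i)(1-u_k)}r.$$
Suppose the $|\alpha_i|$ are distinct. Then $1,u_1,\dots,u_N$ are linearly independent functions of $t$. Indeed, in a nontrivial relation, the $u_i$ with largest $|\alpha_i|$ would have an uncancelled complex pole at $\pi\sqrt{-1}/\alpha_i$.

The logarithmic derivative in $t$ of each of the four weights is $-\alpha_iu_i-\alpha_ku_k$ plus a constant. It therefore identifies the pair $\{i,k\}$. This proves (II).

*Their polyhedron.* Suppose for now that $1,\alpha_1,\dots,\alpha_N$ are $\mathbb Q$-independent. Put
$$\xi=(t,\alpha_1t,\dots,\alpha_Nt),\qquad\eta=\tfrac1r(1-\lambda,u_1,\dots,u_N).$$
The entries of $\xi$ are $\mathbb Q$-independent modulo constants. The entries of $\eta$ are $\mathbb Q$-independent because $1-\lambda=-\sum\alpha_iu_i$ and the $\alpha_i$ are irrational.

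Each $x_j$ is a rational combination of the entries of $\xi$ and of $r-1$ of the $s_{ik}$. Let $R$ and $S$ be the resulting coefficient matrices. The weights above give $R^{\mathsf T}y=\eta$ and $S^{\mathsf T}y=0$. Hence $\tau=\sum\eta_k\otimes\xi_k$, and $(R,S)$ is a frame.

In (5), the condition $S^{\mathsf T}y=0$ gives each pair total weight $1/r$. The two marginals of that weight can be prescribed freely. The space $V$ is spanned by $(1,\alpha)$. Thus $\Pi$ is affinely isomorphic to a cube cut by one halfspace:
$$\Big\{u\in[0,1]^N\ \Big|\ 1+\sum\alpha_iu_i\ge0\Big\}.$$

*Its extension complexity.* We adapt the fooling-set argument for the cube [10]. Index the defining functions cyclically modulo $2N+1$:
$$\sigma_0=1+\sum\alpha_iu_i,\qquad\sigma_i=u_i,\qquad\sigma_{N+i}=1-u_i\qquad(1\le i\le N).$$
For $0\le k\le N$, let $v_k$ have its first $k$ entries equal to $1$ and the rest equal to $0$. For $1\le i\le N$, let
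$$v_{N+i}=(0,\dots,0,\theta_i,1,\dots,1),$$
with $\theta_i$ in position $i$. By the choice of the box, all these points lie in the polytope, and
$$\sigma_k(v_k)>0,\qquad\sigma_{k+1}(v_k)=\dots=\sigma_{k+N}(v_k)=0.\tag{8}$$

Suppose the polytope is an affine image of an affine section of $\mathbb R^{n'}_{\ge0}$. Each $\sigma_k$ has minimum $0$ on the polytope. By linear programming duality, its pullback to the section is $\sum_l\mu_{kl}y_l$ with $\mu_{kl}\ge0$. Choose a preimage $y^k$ of $v_k$, and an index $l(k)$ with $\mu_{k,l(k)}\,y^k_{l(k)}>0$.

If $l(k)=l(k')$ for some $k\ne k'$, then $\sigma_k(v_{k'})$ and $\sigma_{k'}(v_k)$ are both positive. This contradicts (8), since one of $k,k'$ is among the $N$ cyclic successors of the other. Hence $\operatorname{xc}(\Pi)\ge2N+1=4r+1$. Proposition II now proves (III) for these $\alpha$.

*Integer exponents.* The datum of each program at $\lambda^0$ depends affinely on $\alpha$, with $y^0=(\frac1{4r},\dots,\frac1{4r},\lambda^0)$. By Lemma D and the Tarski–Seidenberg theorem, the set of $\alpha$ in the box for which (III) fails is semialgebraic. We have shown that it misses a dense set, so it is nowhere dense.

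Choose a rational $\alpha$ outside it, with the $|\alpha_i|$ distinct. Rescaling $t$ makes all exponents integers. q.e.d.

## 8. Some implications

For generic exponents and nonaffine $H_o$, Peterson's projection can be reversed. The geometric dual is that of the unique smallest program lying over $B_o$. By Lemma A(c), the values of $H_o$ on any open subset of $U$ then determine every deleted sensitivity. In this case the advantage of geometric duality is that it displays these sensitivities explicitly. We make no claim that they can be recovered from $H_o$ efficiently or stably.

No such reversal is possible for all posynomial programs. This remains so if one asks only for a smallest program, or accepts a list of $C^n$ candidates for a fixed $C$. With $n=4r+1$, Proposition V gives $n^{(1/4-o(1))n}$ smallest programs whose geometric duals differ and whose ordinary duals coincide.

Two questions remain open. One is to describe the exceptional exponent matrices explicitly. The other is whether the smallest programs over one ordinary dual can have infinitely many different sensitivity maps.

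## References

1. M. Akhtar, T. Coates, S. Galkin and A.M. Kasprzyk, Minkowski polynomials and mutations, SIGMA, 8 (2012), paper 094.
2. J. Ax, On Schanuel's conjectures, Ann. of Math., 93 (1971), pp. 252–268.
3. S. Basu, R. Pollack and M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, Berlin (2006).
4. G. Binyamini, Multiplicity estimates, analytic cycles and Newton polytopes, arXiv:1407.1183 (2014).
5. J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin (1998).
6. R.I. Boţ, S.-M. Grad and G. Wanka, Fenchel-Lagrange duality versus geometric duality in convex optimization, J. Optim. Theory Appl., 129 (2006), pp. 33–54.
7. J.-L. Cathelineau, Remarques sur les différentielles des polylogarithmes uniformes, Ann. Inst. Fourier, 46 (1996), pp. 1327–1347.
8. R.J. Duffin, E.L. Peterson and C. Zener, Geometric Programming, John Wiley, New York (1967).
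9. J.E. Falk, Lagrange multipliers and nonlinear programming, J. Math. Anal. Appl., 19 (1967), pp. 141–159.
10. S. Fiorini, V. Kaibel, K. Pashkovich and D.O. Theis, Combinatorial bounds on nonnegative rank and extended formulations, Discrete Math., 313 (2013), pp. 67–83.
11. A. González-Sanz, M. Groppe and A. Munk, Nonlinear inverse optimal transport: identifiability of the transport cost from its marginals and optimal values, arXiv:2312.05843 (2023).
12. R. Jaoui and J. Kirby, Integration in finite terms and exponentially algebraic functions, arXiv:2510.26248 (2025).
13. R.E. Kalman, Mathematical description of linear dynamical systems, J. SIAM Control, 1 (1963), pp. 152–192.
14. Vik.S. Kulikov, On Chisini's conjecture, Izv. Math., 63 (1999), pp. 1139–1170.
15. E.L. Peterson, Ordinary duality vis-a-vis geometric duality, Discussion Paper No. 263, Northwestern University (1976).
16. R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, N.J. (1970).
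17. M. Rosenlicht, On Liouville's theory of elementary functions, Pacific J. Math., 65 (1976), pp. 485–492.
18. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci., 43 (1991), pp. 441–466.
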